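# UNMAXIMIZED INCLUSION NECESSARY CONDITIONS FOR STATE CONSTRAINED CONTROL PROBLEMS WITH LIPSCHITZ DRIFT AND DIFFUSION

Claude

*Autonomous unpublished manuscript*

**Abstract.** The unmaximized inclusion (UI) theorem of de Pinho, Ferreira and Fontes is extended from ordinary to stochastic differential equations, with state and endpoint constraints imposed in expectation. Their theorem is the case without noise. The data are Lipschitz continuous, globally in the state, and the control set is locally closed. No convexity or differentiability is required, and the diffusion may be degenerate and controlled. The costate is defined on an extension of the probability space. The literal stochastic version of the UI holds when the diffusion coefficient is strictly differentiable along the minimizer, but it is false in general. The correct inclusion contains a variance term, bounded by the quadratic variation of the part of the costate orthogonal to the noise. The constant one in this bound cannot be lowered uniformly in the dimension.

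**Mathematics Subject Classification.** 49K45, 49K15, 49J52, 93E20.

**Keywords and phrases.** Optimal control, state constraints, nonsmooth analysis, Euler–Lagrange inclusion, controlled diffusions.

## INTRODUCTION

This paper gives necessary conditions for weak local minimizers of nonsmooth, nonconvex, state constrained control problems whose dynamics may contain noise. We study

$$
(S)\quad\begin{cases}
\text{Minimize } g\big(E\psi(x(0),x(1))\big)+E\displaystyle\int_0^1L(t,x(t),u(t))\,dt\\
\text{subject to}\\
\quad dx(t)=f(t,x(t),u(t))\,dt+\sigma(t,x(t),u(t))\,dW(t)\\
\quad Eh(t,x(t))\le 0\quad\text{for all }t\in[0,1]\\
\quad u(t)\in U(t)\quad\text{a.e.}\\
\quad E\psi(x(0),x(1))\in C.
\end{cases}
$$

Here $x\in\mathbb R^n$, $u\in\mathbb R^m$, and $W$ is a Brownian motion of dimension $d\ge0$. The functions $f,\sigma,\psi$ take values in $\mathbb R^n,\mathbb R^{n\times d},\mathbb R^k$, and $g,L,h$ are scalar. All data other than $g$ and $C$ may be random. The Hamiltonian is

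$$H(t,x,u,q,r,\lambda)=q\cdot f(t,x,u)+r\cdot\sigma(t,x,u)-\lambda L(t,x,u).$$

When $d=0$ and $\psi$ is the identity, (S) is the problem (P) of de Pinho, Ferreira and Fontes [7]. Their Theorem 2.1, which builds on [8], associates with a weak local minimizer $(\bar x,\bar u)$ an arc $p$, integrable functions $\xi,\gamma$, a measure $\mu\ge0$ and a number $\lambda\ge0$ such that

$$\mu([0,1])+\|p\|_\infty+\lambda>0,\tag{0.1}$$

$$(-\dot p,\dot{\bar x},\xi)\in\operatorname{co}\partial_{x,q,u}H(t,\bar x,\bar u,q,\lambda),\qquad \xi\in\operatorname{co}N_{U(t)}(\bar u)\quad\text{a.e.},\tag{0.2}$$

$$(p(0),-q(1))\in\lambda\partial g(\bar x(0),\bar x(1))+N_C(\bar x(0),\bar x(1)),\tag{0.3}$$

$$\gamma(t)\in\partial_x^>h(t,\bar x(t))\quad\mu\text{-a.e.},\qquad\operatorname{supp}\mu\subset\{t:h(t,\bar x(t))=0\},\tag{0.4}$$

where $q=p+\int\gamma\,d\mu$. Because the subdifferential in (0.2) is a joint one, the normal form of these conditions is also sufficient for linear-convex problems.

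The deterministic theory now goes further. Clarke and de Pinho [6] combined the joint inclusion with the Weierstrass condition. State and mixed constraints were added in [2, 3]. For state constrained differential inclusions, the Euler–Lagrange condition with partial convexification is due to Vinter and Zheng [19]. None of these results allows noise.

For diffusions, constraints in expectation were treated by Kushner [13], and controlled noise with nonconvex control sets by Peng [16]. Frankowska, Zhang and Zhang [10] considered local minimizers under state constraints. These papers use differentiable data. Li and Zheng [14] allow nonsmoothness in the control, and name nonconvex control constraints and locally Lipschitz coefficients as topics for further work. The closest results for data that are nonsmooth in the state are those of Mezerdi [15], for a Lipschitz drift, and of Bahlali, Djehiche and Mezerdi [1], who use distributional derivatives of Lipschitz coefficients. Both construct the adjoint on an extended probability space. Both concern problems without state constraints and with uncontrolled diffusion.

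In the smooth theory the costate has a drift $\alpha$ and a Brownian coefficient $r$. It is therefore natural to expect that (0.2) becomes

$$(-\alpha,\xi)\in\operatorname{co}\partial_{x,u}H(t,\bar x,\bar u,q,r,\lambda)\quad\text{for some }\xi\in\operatorname{co}N_{U(t)}(\bar u).\tag{0.5}$$

We show that (0.5) is not a necessary condition, even on an extended space (Theorem 3.4). Our main result, Theorem 2.1, gives one that is. The convex hull must also be taken over values $\rho$ with mean $r$, and their variance is limited by the martingale part of the costate orthogonal to $W$. This condition implies (0.5) when $\sigma$ is strictly differentiable along the minimizer. It retains sufficiency for linear-convex problems, and it contains the theorem of [7].

For $d=0$ our conditions are of the sharper kind known from [3, 19], and we claim novelty only for $d\ge1$. We do not treat almost sure state constraints or data of superlinear growth in the state.

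The proof starts, as in [7], by applying Ekeland's principle to a maximum of cost and constraint violations. We then use Clarke's decoupling idea [5] (see also [18]), which replaces the state in every nonsmooth function by a new free variable. The limit is taken by stable convergence, as in [15]. That weak limits may carry additional quadratic variation is familiar from relaxed stochastic control [9]. The new point here is that this variation, for the costate, controls the error in the adjoint inclusion.

## 1. PRELIMINARIES

We write $B$ for the closed unit ball. Vectors and matrices carry the Euclidean inner product and norm. The symbols $\partial$ and $N_A$ denote the limiting subdifferential and the limiting normal cone, and $\operatorname{lip}F(z)$ is the local Lipschitz modulus of $F$ at $z$.

We use the following rules for locally Lipschitz functions and locally closed sets [17, 18].

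- The graphs of $\partial F$ and $N_A$ are locally closed.
- $\partial F(z)\subset\operatorname{lip}F(z)\,B$ and $\partial(F_1+F_2)\subset\partial F_1+\partial F_2$.
- If $z$ minimizes $F$ on $A$, then $0\in\partial F(z)+N_A(z)$.
- $\operatorname{co}\partial F$ is the convex hull of the limits of gradients. In particular $\operatorname{co}\partial(-F)=-\operatorname{co}\partial F$.

For $h$ continuous, and uniformly Lipschitz in $x$, put

$$\bar\partial_xh(t,x)=\operatorname{co}\{\lim\nabla_xh(t_i,x_i):(t_i,x_i)\to(t,x)\}.$$

The set $\partial_x^>h(t,x)$ is defined in the same way, with the extra requirement $h(t_i,x_i)>0$. By Carathéodory's theorem both multifunctions have closed graphs.

Let $(\mathcal F_t)$ be the augmented filtration of $W$ on $(\Omega,\mathcal F,P)$, with $\mathcal F=\mathcal F_1$. If $d=0$, then $\Omega$ is a single point. We suppress the variable $\omega$, and "a.e." refers to the product of Lebesgue measure and the probability in use.

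A *process* is a pair $(x,u)$ in which $u$ is a progressively measurable selection of $U$ and $x$ is a continuous adapted solution of the state equation, with $E\sup|x|^2<\infty$ and $E\int|L(t,x,u)|\,dt<\infty$. In particular $x(0)$ is deterministic. A process is *admissible* if it satisfies all constraints of (S). An admissible $(\bar x,\bar u)$ is a *weak local minimizer of radius* $\delta>0$ if, for some $\bar\delta>0$, it minimizes the cost among admissible processes with

$$E\sup_t|x(t)-\bar x(t)|^2\le\bar\delta^2,\qquad|u(t)-\bar u(t)|\le\delta\quad\text{a.e.}$$

Set $\bar e=E\psi(\bar x(0),\bar x(1))$. Our hypotheses are as follows.

**H1** $L,f,\sigma$ are progressively measurable for each $(x,u)$. There is a deterministic $K\in L^1(0,1)$ such that, a.e., on $\mathbb R^n\times(\bar u(t)+\delta B)$ the functions $L(t,\cdot,\cdot)$ and $f(t,\cdot,\cdot)$ are Lipschitz of rank $K(t)$, and $\sigma(t,\cdot,\cdot)$ is Lipschitz of rank $K(t)^{1/2}$.

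**H2** The graph of $U$ is measurable for the product of the progressive and Borel $\sigma$-fields, and $U_\delta(t)=U(t)\cap(\bar u(t)+\delta B)$ is closed a.e.

**H3** $C$ is closed and $g$ is Lipschitz near $\bar e$. The function $\psi$ is measurable in $\omega$ and Lipschitz on $\mathbb R^{2n}$ with a deterministic constant, and $E|\psi(0,0)|<\infty$.

**H4** $h$ is adapted, continuous in $t$, and Lipschitz in $x$ with a constant independent of $(t,\omega)$. Moreover $E\sup_t|h(t,0)|<\infty$.

An *extension* is a filtered space $(\hat\Omega,(\hat{\mathcal F}_t),\hat P)$ satisfying the usual conditions, such that $\hat\Omega=\Omega\times\mathcal X$, the first marginal of $\hat P$ is $P$, $\mathcal F_t\subset\hat{\mathcal F}_t$ through the projection, and $W$ is an $(\hat{\mathcal F}_t)$-Brownian motion. Controls always remain adapted to $(\mathcal F_t)$.

A *costate* on an extension is a càdlàg adapted process

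$$p(t)=p(0)+\int_0^t\alpha\,ds+\int_0^tr\,dW+M(t).\tag{1.1}$$

Here $p(0)$ is square integrable, $\alpha$ and $r$ are progressively measurable and square integrable, and $M$ is a square integrable martingale with $M(0)=0$ and $\langle M,W\rangle=0$.

We use Ekeland's principle in the following form. Let $F$ be lower semicontinuous and bounded below on a complete metric space, let $F(w_0)<\infty$, and let $\varepsilon>0$. Then some $w$ satisfies $F(w)+\varepsilon\operatorname{dist}(w,w_0)\le F(w_0)$ and minimizes $F+\varepsilon\operatorname{dist}(\cdot,w)$.

We also need the compactness theorem for stable convergence [4, 11]. It is usually stated for bounded $F$, and the form below follows by truncation.

**Proposition 1.1.** *Let $Z_i$ be random elements of a Polish space $\mathcal X$ with tight laws. There are a subsequence and a probability $\hat P$ on $\Omega\times\mathcal X$, with first marginal $P$, such that the following holds for every $F(\omega,Z)$ measurable in $\omega$ and continuous in $Z$. If the variables $F(\cdot,Z_i)$ are uniformly integrable, then $EF(\cdot,Z_i)\to\hat EF$. If $F\ge0$, then $\hat EF\le\liminf EF(\cdot,Z_i)$. The last inequality extends to increasing limits of such functions.*

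## 2. MAIN RESULT

For $q\in\mathbb R^n$, $\rho\in\mathbb R^{n\times d}$ and $\lambda\ge0$ define

$$D(t,q,\rho,\lambda)=\big\{a\in\mathbb R^n:(a,0)\in\partial_{x,u}(-H)(t,\bar x(t),\bar u(t),q,\rho,\lambda)+\{0\}\times N_{U(t)}(\bar u(t))\big\}.$$

**Theorem 2.1.** *Let $(\bar x,\bar u)$ be a weak local minimizer of radius $\delta$ for (S), and assume H1–H4. Then there exist deterministic $\lambda\ge0$, $\nu\in\mathbb R^k$ and a nonnegative Radon measure $\mu$ on $[0,1]$, together with an extension carrying*

- *a bounded costate $p$ as in (1.1),*
- *a bounded progressively measurable process $\gamma$ and a bounded random vector $\theta^0$,*
- *an integrable progressively measurable process $V$ of positive semidefinite $n\times n$ matrices,*

*such that, with $q(t)=p(t)+\int_{[0,t]}\gamma\,d\mu$,*

$$\lambda+|\nu|+\mu([0,1])>0,\tag{2.1}$$

$$\big(\alpha,\ r,\ rr^T+V\big)(t)\in\operatorname{co}\big\{(a,\rho,\rho\rho^T):\rho\in\mathbb R^{n\times d},\ a\in D(t,q(t),\rho,\lambda)\big\}\quad\text{a.e.},\tag{2.2}$$

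$$(b\cdot M(t))^2-\int_0^tb^TV(s)b\,ds\quad\text{is a submartingale for every }b\in\mathbb R^n,\tag{2.3}$$

$$\nu\in\lambda\partial g(\bar e)+N_C(\bar e),\tag{2.4}$$

$$(\theta^0,-q(1))\in\partial(\nu\cdot\psi)(\bar x(0),\bar x(1))\ \text{ a.s.},\qquad\hat E\theta^0=\hat Ep(0),\tag{2.5}$$

$$\gamma(t)\in\bar\partial_xh(t,\bar x(t))\quad\mu\otimes\hat P\text{-a.e.},\tag{2.6}$$

$$\operatorname{supp}\mu\subset\{t:Eh(t,\bar x(t))=0\}.\tag{2.7}$$

*At almost every $(t,\omega)$ where $\sigma(t,\cdot,\cdot)$ does not depend on $u$, one also has*

$$H(t,\bar x(t),u,q(t),r(t),\lambda)\le H(t,\bar x(t),\bar u(t),q(t),r(t),\lambda)\quad\text{for all }u\in U_\delta(t).\tag{2.8}$$

*If $d=0$, all multipliers can be taken deterministic, and $\partial_x^>h$ can replace $\bar\partial_xh$ in (2.6).*

Condition (2.2) says that at almost every point there are finitely many weights $\pi_j\ge0$ with sum one, matrices $\rho_j$, and vectors $a_j\in D(t,q(t),\rho_j,\lambda)$ such that

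$$\alpha=\sum\pi_ja_j,\qquad r=\sum\pi_j\rho_j,\qquad V=\sum\pi_j(\rho_j-r)(\rho_j-r)^T.\tag{2.9}$$

Condition (2.3) says that $V\,dt\le d\langle M\rangle$ in the order of symmetric matrices. In particular, if $M=0$, then every $\rho_j$ of positive weight equals $r$.

## 3. APPLICATIONS

We first compare Theorem 2.1 with (0.5) and with [7]. Define

$$\varkappa(t)=\min_A\ \operatorname{lip}\big(\sigma(t,\cdot,\cdot)-A\big)(\bar x(t),\bar u(t)),$$

where $A$ ranges over the linear maps from $\mathbb R^{n+m}$ to $\mathbb R^{n\times d}$. This number vanishes exactly when $\sigma(t,\cdot,\cdot)$ is strictly differentiable at $(\bar x(t),\bar u(t))$.

**Corollary 3.1.** *For the multipliers of Theorem 2.1, at almost every point there is $\xi\in\operatorname{co}N_{U(t)}(\bar u(t))$ with*

$$(-\alpha,\xi)\in\operatorname{co}\partial_{x,u}H(t,\bar x,\bar u,q,r,\lambda)+\varkappa(t)\sqrt{\operatorname{tr}V(t)}\,B.$$

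*Thus (0.5) holds wherever $\sigma$ is strictly differentiable along the minimizer.*

*Proof.* In (2.9), choose $\xi_j\in N_{U(t)}(\bar u(t))$ with $(a_j,-\xi_j)\in\partial_{x,u}(-H)(t,\bar x,\bar u,q,\rho_j,\lambda)$. Let $A$ attain the minimum defining $\varkappa(t)$. The sum rule gives

$$(a_j,-\xi_j)\in\partial_{x,u}(-H)(t,\bar x,\bar u,q,r,\lambda)-A^*(\rho_j-r)+\varkappa(t)|\rho_j-r|B.$$

Average with the weights $\pi_j$. The terms containing $A^*$ cancel, and $\sum\pi_j|\rho_j-r|\le\sqrt{\operatorname{tr}V}$. $\square$

**Corollary 3.2** ([7, Th. 2.1]). *Let $d=0$ and let $\psi$ be the identity. Assume H1–H4, with the conditions in $x$ imposed only on $\bar x(t)+\delta B$. Then every weak local minimizer satisfies (0.1)–(0.4).*

*Proof.* Decrease $\delta$ if necessary. In $f,L,h$ replace $x$ by its projection onto $\bar x(t)+\frac\delta2B$. Then H1–H4 hold as stated, while local minimality and the subdifferentials along $(\bar x,\bar u)$ are unchanged.

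The multipliers of Theorem 2.1 are deterministic, so $M=0$ and $\alpha=\dot p$. By (2.5), $\nu=(p(0),-q(1))$. This gives (0.1) and (0.3), and (0.4) is part of the theorem.

The function $(x,q',u)\mapsto(q'-q(t))\cdot f(t,x,u)$ is strictly differentiable at $(\bar x(t),q(t),\bar u(t))$, with derivative $(0,\dot{\bar x}(t),0)$. Hence Corollary 3.1 gives (0.2). The subdifferential and the normal cone depend measurably on $t$ [17, Ths. 14.26 and 14.56], so $\xi$ can be selected measurably. It is integrable because $|\xi|\le K(\lambda+|q|)$.

Finally, [7] integrates over $[0,t)$ when $t<1$. This changes $q$ at countably many times only. $\square$

Sufficiency for linear-convex problems, the original reason for considering the UI, is preserved.

**Proposition 3.3.** *Assume H1–H4, and let the admissible process $(\bar x,\bar u)$ satisfy (2.2) and (2.4)–(2.7) with $\lambda=1$. Suppose that $f,\sigma$ are affine in $(x,u)$, and that $L(t,\cdot,\cdot)$, $h(t,\cdot)$, $g$, $\nu\cdot\psi$, $U(t)$ and $C$ are convex. Then $(\bar x,\bar u)$ is optimal among all admissible processes with $E\int K|u-\bar u|^2dt<\infty$.*

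*Proof.* Let $\Delta$ denote the increment from $(\bar x,\bar u)$ to a competitor, and put $e=E\psi(x(0),x(1))$. By convexity, $a\in D(t,q,\rho,1)$ implies $\Delta L\ge a\cdot\Delta x+q\cdot\Delta f+\rho\cdot\Delta\sigma$. By (2.9) the same inequality holds with $(\alpha,r)$ in place of $(a,\rho)$. Since $\langle M,W\rangle=0$, Itô's product rule yields

$$E\int_0^1\Delta L\,dt\ge\hat E\big[q(1)\cdot\Delta x(1)-p(0)\cdot\Delta x(0)\big]-\hat E\int\gamma\cdot\Delta x\,d\mu.$$

The vector $\Delta x(0)$ is deterministic. So (2.5) and (2.4) bound the first term on the right from below by $-\nu\cdot(e-\bar e)\ge g(\bar e)-g(e)$.

Since $h$ is continuous and convex in $x$, the set $\bar\partial_xh$ is its convex subdifferential. By (2.6) and (2.7),

$$\hat E\int\gamma\cdot\Delta x\,d\mu\le\int Eh(t,x(t))\,d\mu\le0.$$

The cost increment is therefore nonnegative. $\square$

We next show that the variance term cannot be removed or reduced.

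**Theorem 3.4.** *For every $\kappa\in[0,1)$ there are a problem (S), with deterministic data satisfying H1–H4, and a weak local minimizer for which no extension carries multipliers satisfying (2.1) and (2.4)–(2.7) together with either of the following:*

(a) *the inclusion (0.5), a.e.;*

(b) *the inclusion (2.2) and the bound $\hat E\int_0^1b^TVb\,dt\le\kappa\,\hat E(b\cdot M(1))^2$ for all $b\in\mathbb R^n$.*

*For (a) alone, or for $\kappa=0$, one can take $d=2$.*

In the Brownian filtration $M=0$, and then (2.3) forces $V=0$. So the theorem also shows that the extension in Theorem 2.1 cannot be avoided.

*Proof.* **Step 1. The problem.** Let $d$ be even and let $J$ be a $d\times d$ matrix with $J^T=-J$ and $J^2=-I$. For $s>0$ put $\phi(s)=\max\{1,\log(1/s)\}^{1/2}$. Define

$$\Sigma(t,s)=s\,e^{t\phi(s)J}\ \ (s>0),\qquad\Sigma(t,s)=0\ \ (s\le0),\qquad L(u)=\frac{|u|}{\sqrt{\phi(|u|)}},\quad L(0)=0.$$

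We have $|s\phi'(s)|\le1/(2\phi(s))$. Hence $\Sigma(t,\cdot)$ is Lipschitz uniformly in $t$, and $\operatorname{lip}\Sigma(t,\cdot)(0)=\sqrt d$. Likewise $L$ is Lipschitz and $\operatorname{lip}L(0)=0$.

Let $F(z)=z/\sqrt{1+|z|^2}$ on $\mathbb R^d$. Put $c_d=E[F(G)\cdot G]$, where $G$ is standard Gaussian. By the law of large numbers and Fatou's lemma, $\liminf c_d/\sqrt d\ge1$. Choose $d$ and $c$ with

$$\sqrt{\kappa d}<c<c_d.\tag{3.1}$$

The state is $(x_1,x_2,x_3)\in\mathbb R\times\mathbb R^d\times\mathbb R^{d\times d}$, and $U=\mathbb R^{d\times d}$. The problem is to minimize

$$E\Big[|x_2(1)|-c\,x_1(1)+\int_0^1L(u)\,dt\Big]$$

subject to

$$dx_1=0,\qquad dx_2=(\Sigma(t,x_1)+x_3)\,dW,\qquad dx_3=u\,dt,\qquad x_2(0)=0,\quad x_3(0)=0.$$

This is (S) with $h\equiv-1$, $\psi(x,x')=(x_2,x_3,|x_2'|-cx_1')$, $C=\{0\}\times\{0\}\times\mathbb R$, and $g$ equal to the last coordinate.

**Step 2. The zero process is a weak local minimizer.** Take an admissible process with bounded $u$ and $x_1\equiv s$. If $s\le0$, its cost is nonnegative.

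Let $s>0$ and write $\phi=\phi(s)$. The vector $G=\int_0^1e^{t\phi J}dW$ is standard Gaussian, and $x_2(1)=sG+\int_0^1x_3\,dW$. Since $|F|\le1$, Gaussian integration by parts and Fubini's theorem give

$$
\begin{aligned}
E|x_2(1)|&\ge E[F(G)\cdot x_2(1)]=c_ds+E\int_0^1\big(\nabla F(G)e^{t\phi J}\big)\cdot x_3(t)\,dt\\
&=c_ds+E\int_0^1\Big(\nabla F(G)\int_t^1e^{t'\phi J}dt'\Big)\cdot u(t)\,dt\ \ge\ c_ds-\frac{2\sqrt d}{\phi}E\int_0^1|u|\,dt.
\end{aligned}
$$

Here we used that $|\nabla F|\le\sqrt d$ and that the inner integral has operator norm at most $2/\phi$.

Now $L(u)\ge2\sqrt d\,|u|/\phi(s)$ unless $\phi(|u|)>\phi(s)^2/(4d)$. For small $s$, the latter inequality implies

$$|u|<\exp\big(-\log^2(1/s)/(16d^2)\big)=o(s).$$

The cost is thus at least $(c_d-c)s-o(s)$, uniformly in $u$. It is positive for small $s>0$.

**Step 3. The multipliers do not exist.** Suppose they do. By (2.7), $\mu=0$ and $q=p$. By (2.4) and (2.5), $\nu=(\nu_2,\nu_3,\lambda)$ and

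$$\hat Ep(0)=(0,\nu_2,\nu_3),\qquad p_1(1)=c\lambda,\qquad|p_2(1)|\le\lambda,\qquad p_3(1)=0.$$

With subscripts denoting blocks, $H=q_3\cdot u+\rho_2\cdot(\Sigma(t,x_1)+x_3)-\lambda L(u)$. Thus $a\in D(t,q,\rho,\lambda)$ implies

$$q_3=0,\qquad a_2=0,\qquad a_3=-\rho_2,\qquad|a_1|\le\sqrt d\,|\rho_2|.\tag{3.2}$$

In case (a), the same relations hold with $(a,\rho)=(\alpha,r)$. So in both cases $p_3=0$, $\alpha_2=0$ and $\alpha_3=-r_2$ a.e.

By right continuity $p_3$ vanishes identically. Then $\int_0^t\alpha_3\,ds$ is a continuous martingale of finite variation, and so $r_2=0$. It follows that $p_2=p_2(0)+M_2$. Consequently

$$\nu_3=0,\qquad|\nu_2|\le\lambda,\qquad\hat E|M_2(1)|^2\le\lambda^2.$$

By (2.1), $\lambda>0$. Also $c\lambda=\hat E\int_0^1\alpha_1\,dt$.

In case (a), $|\alpha_1|\le\sqrt d\,|r_2|=0$, which is a contradiction. In case (b), (2.9) and (3.2) give $|\alpha_1|\le(d\operatorname{tr}V_{22})^{1/2}$. Therefore

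$$c\lambda\le\Big(d\,\hat E\int_0^1\operatorname{tr}V_{22}\,dt\Big)^{1/2}\le\sqrt{\kappa d}\,\lambda,$$

contrary to (3.1). $\square$

## 4. PROOF OF THEOREM 2.1

We begin with two normalizations.

First, we may assume $K\ge1$. Take $\tau(t)=\int_0^tK\,ds/\|K\|_{L^1}$ as the new time and $\int\sqrt{\dot\tau}\,dW$ as the new Brownian motion. The latter generates the time-changed filtration. The new data $f/\dot\tau$, $L/\dot\tau$ and $\sigma/\sqrt{\dot\tau}$ have constant Lipschitz rank. The conclusions transfer back on multiplying $\alpha$ and $V$ by $\dot\tau$, and $r$ by $\sqrt{\dot\tau}$.

Second, translate $(x,u)$ by $(\bar x(t),\bar u(t))$ and subtract from $f,\sigma,L$ their values along the minimizer. From now on

$$\bar x=0,\qquad\bar u=0,\qquad(f,\sigma,L)(t,0,0)=0,$$

and a single constant $K$ is a Lipschitz rank for $f,\sigma,L,h,\psi$, and for $g$ on some ball $\bar e+\delta_0B$.

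The letter $c$ denotes constants that depend only on the data. The letter $c_*$ denotes constants that may also depend on $\varepsilon$ and on the objects chosen for that $\varepsilon$.

The proof has two stages. The first gives approximate conditions on the original probability space.

**Proposition 4.1.** *For every small $\varepsilon>0$ there exist*

- *a grid $t_j=j/N$, $1\le j\le N$, numbers $\lambda,\mu_j\ge0$, and vectors $\nu\in\mathbb R^k$, $e\in C$, $p_0\in\mathbb R^n$;*
- *progressively measurable processes $y,u,\alpha,r$, with $u(t)\in U_\delta(t)$ a.e.;*
- *$\mathcal F_{t_j}$-measurable vectors $y_j,\beta_j,\gamma_j$, and random vectors $z$ and $\theta=(\theta^0,\theta^1)$ in $\mathbb R^{2n}$,*

*such that, with $Y(t)=\int_0^tr\,dW$ and*

$$q(t)=p_0+\int_0^t\alpha\,ds+\sum_{t_j\le t}\beta_j+Y(t),\tag{4.1}$$

*the following hold.*

(a) *$1\le\lambda+|\nu|+\sum\mu_j\le5/4$, and $\mu_j>0$ only if $Eh(t_j,y_j)>0$.*

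(b) *$|e-\bar e|+E\big[\int_0^1(|y|^2+|u|^2)\,dt+\max_j|y_j|^2+|z|^2\big]\le c\varepsilon$.*

(c) *Almost everywhere on $\{|u|<\delta\}$,*

$$(\alpha,0)\in\partial_{x,u}(-H)(t,y,u,q,r,\lambda)+\{0\}\times N_{U(t)}(u)+5\varepsilon B.$$

(d) *At almost every point where $\sigma$ does not depend on $u$,*

$$H(t,y,u',q,0,\lambda)\le H(t,y,u,q,0,\lambda)+6\varepsilon\delta\quad\text{for all }u'\in U_\delta(t).$$

(e) *$\gamma_j\in\partial_xh(t_j,y_j)$ and $|\beta_j-\mu_j\gamma_j|\le3\varepsilon/N$.*

(f) *$q(1)=-\theta^1$, $|E\theta^0-p_0|\le3\varepsilon$, $\theta\in\partial(\nu\cdot\psi)(z)+3\varepsilon B$, and $\nu\in\lambda\partial g(e)+N_C(e)+3\varepsilon B$.*

(g) *$|q|\le c$ and $E\big[\big(\int_0^1(|\alpha|^2+|r|^2)\,dt\big)^2+\sup_t|Y(t)|^4\big]\le c$.*

*Proof.* **Step 1. A perturbed problem with positive value.** Let $\mathcal Z$ be the set of triples $\zeta=(x_0,e,u)$, where $|x_0|\le1$, $e\in C\cap(\bar e+\delta_0B)$, and $u$ is a progressively measurable selection of $U_\delta$. It is complete for the metric

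$$\mathsf d(\zeta,\zeta')=|x_0-x_0'|+|e-e'|+E\int_0^1|u-u'|\,dt.$$

Let $x^\zeta$ solve the state equation with initial value $x_0$ and control $u$. The standard estimates for Lipschitz equations give

$$E\sup_t|x^\zeta-x^{\zeta'}|^2\le c\Big(|x_0-x_0'|^2+E\int_0^1|u-u'|^2dt\Big)\le c\,\mathsf d(\zeta,\zeta')\tag{4.2}$$

and $E|x^\zeta(t)-x^\zeta(s)|^2\le c|t-s|$.

Put $\bar\zeta=(0,\bar e,0)$. Take $\varepsilon$ so small that $2\varepsilon<\min\{1,\delta_0\}$ and that $\mathsf d(\zeta,\bar\zeta)\le\varepsilon$ implies $E\sup|x^\zeta|^2\le\bar\delta^2$. Define

$$\Phi(\zeta)=\max\Big\{g(e)-g(\bar e)+E\!\int_0^1\!L(t,x^\zeta,u)\,dt+\varepsilon^2,\ \ \max_tEh(t,x^\zeta(t)),\ \ |E\psi(x_0,x^\zeta(1))-e|\Big\}.$$

This function is continuous and nonnegative, and $\Phi(\bar\zeta)=\varepsilon^2$. Ekeland's principle gives $\zeta_\varepsilon$ with $\mathsf d(\zeta_\varepsilon,\bar\zeta)\le\varepsilon$, $\eta:=\Phi(\zeta_\varepsilon)\le\varepsilon^2$, and

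$$\Phi(\zeta)+\varepsilon\,\mathsf d(\zeta,\zeta_\varepsilon)\ge\eta\quad\text{for all }\zeta\in\mathcal Z.\tag{4.3}$$

We have $\eta>0$. Otherwise $\zeta_\varepsilon$ would give an admissible process, in the neighbourhood of minimality, that lowers the cost by at least $\varepsilon^2$.

**Step 2. Decoupling.** The functions $t\mapsto Eh(t,x^\zeta(t))$, $\zeta\in\mathcal Z$, are equicontinuous. Indeed, for any $R_0>0$ their increments are bounded by

$$KE|x^\zeta(t)-x^\zeta(s)|+E\sup_{|x|\le R_0}|h(t,x)-h(s,x)|+2E\Big[\big(\sup_{t'}|h(t',0)|+K|x^\zeta(s)|\big)1_{\{|x^\zeta(s)|>R_0\}}\Big].$$

The last term is uniformly small for large $R_0$, by (4.2) and H4. For fixed $R_0$, the middle term tends to zero with $|t-s|$, by uniform continuity and dominated convergence.

We can therefore choose $N$ such that replacing $\max_t$ by the maximum over $t_j=j/N$ changes $\Phi$ by at most $\eta/8$. Then choose $\ell\ge3$ with $(N+2)^{1/\ell}\le5/4$. On $\mathbb R\times\mathbb R^N\times\mathbb R^k$ set

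$$\varphi(a,b,v)=\Big((a^+)^\ell+\sum_j(b_j^+)^\ell+|v|^\ell\Big)^{1/\ell}.$$

Consider tuples $w=(\zeta,y,(y_j),z)$. Here $\zeta\in\mathcal Z$, $y$ is an integrable progressively measurable process in $\mathbb R^n$, $y_j\in L^1(\mathcal F_{t_j};\mathbb R^n)$ and $z\in L^1(\mathcal F;\mathbb R^{2n})$. They form a complete space for

$$\mathsf D(w,w')=\mathsf d(\zeta,\zeta')+E\Big[\int_0^1|y-y'|\,dt+\frac1N\sum_j|y_j-y_j'|+|z-z'|\Big].$$

When $y,y_j,z$ are square integrable, put

$$x^w(t)=x_0+\int_0^tf(s,y,u)\,ds+\int_0^t\sigma(s,y,u)\,dW,$$

$$R(w)=E\Big[\int_0^1|x^w-y|^2dt+\sum_j|x^w(t_j)-y_j|^2+|(x_0,x^w(1))-z|^2\Big],$$

$$A(w)=\Big(g(e)-g(\bar e)+E\int_0^1L(t,y,u)\,dt+\varepsilon^2,\ \ \big(Eh(t_j,y_j)\big)_j,\ \ E\psi(z)-e\Big).$$

Since $|y-x^\zeta|\le|y-x^w|+|x^w-x^\zeta|$, the inequalities of Doob and Gronwall give

$$E\sup_t|x^w-x^\zeta|^2\le cR(w).\tag{4.4}$$

The function $\varphi$ dominates $a$, each $b_j$, and $|v|$. Hence, for a constant $c_1$,

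$$\varphi(A(w))\ge\Phi(\zeta)-\eta/8-c_1\sqrt{R(w)}.\tag{4.5}$$

Choose $\Lambda\ge2$ with $c_1\sqrt{5\eta/(4\Lambda)}\le\eta/8$. Define

$$\Psi(w)=\varphi(A(w))+\Lambda R(w)+2\varepsilon\,\mathsf d(\zeta,\zeta_\varepsilon),$$

and set $\Psi=+\infty$ if one of $y,y_j,z$ is not square integrable.

The function $\Psi$ is lower semicontinuous for $\mathsf D$. To see this, take a convergent sequence on which $\Psi$ is bounded. By (4.2) and (4.4), the objects $y$, $y_j$, $z$, $f(\cdot,y,u)$ and $\sigma(\cdot,y,u)$ are bounded in $L^2$. They converge in $L^1$, hence weakly in $L^2$. The term $R$ is a continuous convex function of these objects and $x_0$, so it is weakly lower semicontinuous. The other terms are $\mathsf D$-continuous.

Let $w_0$ consist of $\zeta_\varepsilon$, the trajectory $x^{\zeta_\varepsilon}$, its values at the $t_j$, and its endpoints. Then $R(w_0)=0$ and $\Psi(w_0)\le5\eta/4$. Ekeland's principle gives $w$ with $\Psi(w)\le5\eta/4$ that minimizes $\Psi+\varepsilon\mathsf D(\cdot,w)$. By the triangle inequality,

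$$w\ \text{ minimizes }\ \varphi(A(\cdot))+\Lambda R(\cdot)+3\varepsilon\,\mathsf D(\cdot,w).\tag{4.6}$$

Moreover $\varepsilon\,\mathsf d(\zeta,\zeta_\varepsilon)\le5\eta/8$ and $R(w)\le5\eta/(4\Lambda)$. In particular $\mathsf d(\zeta,\bar\zeta)\le2\varepsilon$ and $R(w)\le\varepsilon^2$. With (4.2) and (4.4), this proves (b). From (4.3) and (4.5),

$$\varphi(A(w))\ge\eta-\tfrac58\eta-\tfrac18\eta-\tfrac18\eta>0.$$

**Step 3. The multipliers.** Since $\varphi(A(w))>0$, the function $\varphi$ is $C^2$ near $A(w)=(a,b,v)$. Define $(\lambda,(\mu_j),\nu)=\nabla\varphi(A(w))$. Then

$$\lambda=(a^+/\varphi)^{\ell-1},\qquad\mu_j=(b_j^+/\varphi)^{\ell-1},\qquad|\nu|=(|v|/\varphi)^{\ell-1}.$$

The $\ell$-th powers of the $N+2$ ratios sum to one. Hence their $(\ell-1)$-th powers sum to a number in $[1,(N+2)^{1/\ell}]$, which proves (a). As $\varphi$ is also globally Lipschitz,

$$\varphi(A')-\varphi(A(w))\le\nabla\varphi(A(w))\cdot(A'-A(w))+c_*|A'-A(w)|^2\quad\text{for all }A'.\tag{4.7}$$

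Set

$$\alpha=2\Lambda(x^w-y),\qquad\beta_j=2\Lambda(x^w(t_j)-y_j),\qquad\theta=2\Lambda\big((x_0,x^w(1))-z\big).$$

By martingale representation there are $p_0\in\mathbb R^n$ and a square integrable $r$ with

$$-\theta^1-\int_0^1\alpha\,dt-\sum_j\beta_j=p_0+\int_0^1r\,dW.$$

Define $q$ by (4.1), so that $q(1)=-\theta^1$. Let $X(t)=\int_0^tF\,ds+\int_0^tG\,dW$, with $F,G$ bounded and progressively measurable. Itô's product rule gives

$$E\Big[\int_0^1\alpha\cdot X\,dt+\sum_j\beta_j\cdot X(t_j)+\theta^1\cdot X(1)\Big]=-E\int_0^1(q\cdot F+r\cdot G)\,dt.\tag{4.8}$$

**Step 4. Variations of $y_j$, $z$, $e$ and $x_0$.** Replace $y_j$ by $y_j+1_Sv$, with $S\in\mathcal F_{t_j}$ and $v\in\mathbb Q^n$. By (4.6), (4.7) and Jensen's inequality,

$$0\le E\,1_S\Big[\mu_j\big(h(t_j,y_j+v)-h(t_j,y_j)\big)-\beta_j\cdot v+c_*|v|^2+\frac{3\varepsilon}N|v|\Big],$$

with $c_*$ independent of $S$ and $v$. So the bracket is almost surely nonnegative for all rational $v$, and then for all $v$. This gives $\beta_j\in\mu_j\partial_xh(t_j,y_j)+(3\varepsilon/N)B$. The multifunction $\partial_xh(t_j,y_j)$ is $\mathcal F_{t_j}$-measurable [17, Th. 14.56], and a measurable selection yields (e).

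The same argument applied to $z$ gives $\theta\in\partial(\nu\cdot\psi)(z)+3\varepsilon B$.

Next vary $e$, which is interior to $\bar e+\delta_0B$. It is a local minimizer on $C$ of

$$e'\mapsto\lambda g(e')-\nu\cdot e'+c_*|e'-e|^2+3\varepsilon|e'-e|.$$

This gives the inclusion for $\nu$.

Finally, adding a small $v$ to $x_0$ adds $v$ to $x^w$ and leaves $A(w)$ unchanged. It changes $\Lambda R$ by $(E\theta^0-p_0)\cdot v+O(|v|^2)$. Hence $|E\theta^0-p_0|\le3\varepsilon$, and (f) is proved.

**Step 5. Variations of $(y,u)$.** Let $y'=y+v$ with $v\in\mathbb Q^n$, and let $u'$ be a progressively measurable selection of $U_\delta$. Write $\Delta$ for increments from $(y,u)$ to $(y',u')$. The increments of $y,u,f,\sigma,L$ are bounded.

Let $I$ be an interval of length $\tau$ and let $S\subset I\times\Omega$ be progressively measurable. Replace $(y,u)$ by $(y',u')$ on $S$. Then $x^w$ changes by

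$$X(t)=\int_0^t1_S\Delta f\,ds+\int_0^t1_S\Delta\sigma\,dW,\qquad E|X(t)|^2\le2E\int_0^11_S|\Delta\sigma|^2ds+O(\tau^2).$$

Expand the squares in $R$ and use (4.6)–(4.8). We obtain

$$E\int_0^11_S\,\chi\,dt\ge-O(\tau^2),$$

uniformly in $I$ and $S$, where

$$\chi=-\Delta H-\alpha\cdot\Delta y+2\Lambda(N+3)\big(|\Delta y|^2+|\Delta\sigma|^2\big)+3\varepsilon\big(|\Delta y|+|\Delta u|\big)$$

and $\Delta H=q\cdot\Delta f+r\cdot\Delta\sigma-\lambda\Delta L$.

Take $S=\{\chi<0\}\cap(I\times\Omega)$, sum over a partition of $[0,1]$ into $1/\tau$ intervals, and let $\tau\to0$. This shows that $\chi\ge0$ a.e.

By H2 there is a sequence of progressively measurable selections whose values are dense in $U_\delta(t)$ a.e. By continuity, at almost every $(t,\omega)$,

$$\chi\ge0\quad\text{for all }(y',u')\in\mathbb R^n\times U_\delta(t).\tag{4.9}$$

Bound $|\Delta\sigma|^2$ by $K^2(|\Delta y|^2+|\Delta u|^2)$ in (4.9). The resulting function of $(y',u')$ is minimized at $(y,u)$, and the rules of Section 1 give (c). Taking $y'=y$ in (4.9) gives (d). Taking $u'=u$ and letting $y'\to y$ gives

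$$|\alpha|\le K(\lambda+|q|+|r|)+3\varepsilon.\tag{4.10}$$

**Step 6. Uniform bounds.** By (a), (e) and (f), $|\theta|+\sum|\beta_j|\le c$. Put $p(t)=p_0+\int_0^t\alpha\,ds+Y(t)$. Then $|p-q|\le c$ and $|p(1)|\le c$. By (4.10) there is a constant $c_2$, depending only on the data, with

$$2|p||\alpha|\le c_2|p|^2+\tfrac12|r|^2+1.$$

Apply Itô's formula to $e^{c_2t}|p(t)|^2$. The stochastic integral is a martingale, because $\sup|p|$ and $r$ are square integrable. Thus

$$|p(t)|^2+\tfrac12E\Big[\int_t^1|r|^2ds\,\Big|\,\mathcal F_t\Big]\le e^{c_2}\big(\|p(1)\|_\infty^2+1\big)\le c.$$

It follows that

$$E\Big(\int_0^1|r|^2dt\Big)^2=2E\int_0^1|r(t)|^2\,E\Big[\int_t^1|r|^2ds\,\Big|\,\mathcal F_t\Big]dt\le c.$$

Together with (4.10) and $Y=p-p_0-\int\alpha\,ds$, this proves (g). $\square$

In the second stage we pass to the limit. Apply Proposition 4.1 with $\varepsilon_i\downarrow0$, and attach the index $i$ to the resulting objects. Put $\mu_i=\sum_j\mu_{ij}\delta_{t_{ij}}$. By (a), (b) and (g), along a subsequence,

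$$\lambda_i\to\lambda,\qquad\nu_i\to\nu,\qquad p_{0,i}\to p_0,\qquad e_i\to\bar e,\qquad\mu_i\to\mu\ \text{ weakly}^*,$$

$$(y_i,u_i)\to0\ \text{ a.e.},\qquad\max_j|y_{ij}|+|z_i|\to0\ \text{ a.s. and in }L^2.$$

Conditions (2.1) and (2.4) follow from (a) and (f). By (a),

$$\int Eh(t,0)\,d\mu_i\ge-\tfrac54K\,E\max_j|y_{ij}|.$$

The integrand is continuous and nonpositive, so the limit gives (2.7).

**Step 7. The extension.** Choose a countable dense set $T\subset(0,1]$ containing $1$, such that no point of $T\setminus\{1\}$ is an atom of $\mu$ or of any $\mu_i$.

Let $\mathbb V=\mathbb R^n\times\mathbb R^{n\times d}\times\mathbb R^n$, with points $v=(\mathsf q,\rho,a)$. Put $v_i=(q_i,r_i,\alpha_i)$, and let $\Pi_i(\omega)$ be the image of Lebesgue measure under $t\mapsto(t,v_i(t,\omega))$. We regard $\Pi_i$ as an element of the space of probabilities on $[0,1]\times\mathbb V$ with finite first moment and Lebesgue first marginal. This space is Polish for the 1-Wasserstein distance, and it has the following standard properties (see [4]).

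- The sets $\{\Pi:\int|v|^2d\Pi\le c\}$ are compact.
- The map $\Pi\mapsto\int F\,d\Pi$ is continuous if $F(t,v)$ is measurable in $t$, continuous in $v$, and $|F|\le c(1+|v|)$.

Let $\Gamma_i=\sum_j\mu_{ij}\delta_{(t_{ij},\gamma_{ij})}$. It belongs to the compact metrizable space of nonnegative measures on $[0,1]\times KB$ whose first marginal lies in $\{\mu,\mu_1,\mu_2,\dots\}$. For $s\in T$, restriction to $\{t\le s\}$ is continuous on both spaces of measures, for the weak topology on the restrictions.

By (g), the laws of

$$Z_i=\big(\Pi_i,\ \Gamma_i,\ \theta_i,\ (Y_i(s))_{s\in T}\big)$$

are tight. Apply Proposition 1.1, and denote the coordinates on the new factor by $Z=(\Pi,\Gamma,\theta,(Y^s)_{s\in T})$. Almost surely the first marginal of $\Gamma$ is $\mu$. Also

$$\hat E\int|v|^2d\Pi+\sup_{s\in T}\hat E|Y^s|^4<\infty,\qquad\hat EY^1=0.$$

For $s\in T\setminus\{1\}$, let $Z^s$ consist of the restrictions of $\Pi$ and $\Gamma$ to $\{t\le s\}$ and of $(Y^{s'})_{s'\le s}$. It is a continuous function of $Z$, and the corresponding $Z_i^s$ is $\mathcal F_s$-measurable. Let $\mathcal G_s$ be generated by $\mathcal F_s$, $Z^s$ and the null sets. Put $\hat{\mathcal F}_t=\bigcap_{s>t}\mathcal G_s$ for $t<1$, and let $\hat{\mathcal F}_1$ be the completed product $\sigma$-field.

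Disintegrate $\Pi=dt\,\Pi_t$ and $\Gamma=\mu(dt)\,\Gamma_t$, with jointly measurable kernels. Define

$$(\alpha,r,\Theta)(t)=\int(a,\rho,\rho\rho^T)\,d\Pi_t,\qquad V=\Theta-rr^T,$$

and let $\gamma(t)$ be the mean of $\Gamma_t$. The matrix $V$ is positive semidefinite. The indefinite integrals of $\alpha,r,\Theta$ against $dt$, and of $\gamma$ against $\mu$, are adapted. So these densities have progressively measurable versions [12, Prop. I.3.13].

**Step 8. The martingale part.** Let $s<s'$ belong to $T$. Let $G(\omega,Z^s)\in[0,1]$ be $\mathcal F_s$-measurable in $\omega$ and continuous in $Z^s$. Then $G_i=G(\cdot,Z_i^s)$ is $\mathcal F_s$-measurable. Hence it is independent of $W(s')-W(s)$, and for $b\in\mathbb R^n$,

$$E\,G_i\big[Y_i(s')-Y_i(s)\big]=0,$$

$$E\,G_i\big[Y_i(s')W(s')^T-Y_i(s)W(s)^T\big]=E\,G_i\int_s^{s'}r_i\,dt,$$

$$E\,G_i\big[(b\cdot Y_i(s'))^2-(b\cdot Y_i(s))^2\big]=E\,G_i\int_s^{s'}|r_i^Tb|^2dt.$$

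By (g), all the integrands are uniformly integrable. Proposition 1.1 passes the independence and the first two identities to the limit. In the third identity the left side converges. On the right we use the lower bound of Proposition 1.1, because $|\rho^Tb|^2$ is an increasing limit of bounded continuous functions.

The functions $G$ approximate every indicator of $\mathcal G_s$ in $L^1(\hat P)$. Therefore $W(s')-W(s)$ is independent of $\mathcal G_s$. Moreover, along $T$, the processes $Y^s$ and $Y^sW(s)^T-\int_0^sr\,dt$ are martingales, and $(b\cdot Y^s)^2-\int_0^sb^T\Theta b\,dt$ is a submartingale.

Let $Y(t)$ be a càdlàg version of $\hat E[Y^1\mid\hat{\mathcal F}_t]$. By reverse martingale convergence, $Y^s\to Y(t)$ in $L^2$ as $s$ decreases strictly to $t<1$ in $T$. Passing to these limits shows that $W$ is an $(\hat{\mathcal F}_t)$-Brownian motion, so we have an extension. It also shows that

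$$\langle Y,W\rangle=\int r\,dt,\qquad(b\cdot Y)^2-\int b^T\Theta b\,dt\ \text{ is a submartingale}.$$

Define

$$M=Y-Y(0)-\int r\,dW,\qquad p(t)=p_0+\int_0^t\alpha\,ds+Y(t).$$

Then $\langle M,W\rangle=0$, $p$ has the form (1.1), and $\hat Ep(0)=p_0$. Since $d\langle b\cdot Y\rangle=|r^Tb|^2dt+d\langle b\cdot M\rangle$, condition (2.3) follows.

**Step 9. The costates do not oscillate in time.** Let $q=p+\int_{[0,\cdot]}\gamma\,d\mu$. We show that

$$\Pi_t\ \text{ is carried by }\ \{\mathsf q=q(t)\}\quad\text{a.e.}\tag{4.11}$$

For $s\in T$ define

$$Q^s=p_0+\int_{\{t\le s\}}a\,d\Pi+\int_{\{t\le s\}}\gamma'\,\Gamma(dt,d\gamma')+Y^s.$$

This is a continuous function of $Z$. By (4.1) and (e),

$$|Q^s(Z_i)-q_i(s)|\le|p_{0,i}-p_0|+3\varepsilon_i.\tag{4.12}$$

Hence (f) and (g) give $q(1)=Q^1=-\theta^1$ and $|Q^s|\le c$ almost surely. As $s$ decreases strictly to $t<1$, $Q^s\to q(t)$ in probability. So $q$ and $p$ are bounded.

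Let $T_l$ be increasing finite sets that contain $1$ and have union $T$. For $t<1$ let $s_l(t)$ be the first point of $T_l$ strictly after $t$. Then $\tau_l:=\sup_t(s_l(t)-t)\to0$. By (4.1) and the bound $\sum_j|\beta_{ij}|\le c$, for $t\le s$,

$$E|q_i(s)-q_i(t)|^2\le c\,E\Big[\int_t^s(|\alpha_i|^2+|r_i|^2)\,dt'+\sum_{t<t_{ij}\le s}|\beta_{ij}|\Big].$$

Fubini's theorem and (g) now give $E\int_0^1|q_i(s_l(t))-q_i(t)|^2dt\le c\tau_l$. Using (4.12) and Proposition 1.1, we get

$$\hat E\int\min\{1,|\mathsf q-Q^{s_l(t)}|^2\}\,d\Pi\le c\tau_l.$$

Letting $l\to\infty$ proves (4.11).

**Step 10. The inclusions.** For each $l$, the function

$$(\omega,\Pi)\mapsto\int\min\Big\{1,\ \inf_{i\ge l}|v-v_i(t,\omega)|\Big\}\,d\Pi$$

is bounded, measurable in $\omega$ and continuous in $\Pi$. It vanishes at $\Pi_i(\omega)$ for $i\ge l$, so it vanishes $\hat P$-almost surely. Thus, a.e., $\Pi_t$ is carried by the cluster points of the sequence $v_i(t,\omega)$.

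Let $(\mathsf q,\rho,a)$ be such a cluster point, at a point $(t,\omega)$ where $(y_i,u_i)\to0$ and (c) holds for all large $i$. Along the relevant subsequence, the Lipschitz rank in $(x,u)$ of

$$H(t,\cdot,\cdot,q_i,r_i,\lambda_i)-H(t,\cdot,\cdot,\mathsf q,\rho,\lambda)$$

tends to zero. The subgradients in (c) are bounded, and hence so are the normal vectors. The sum rule and closedness of the graphs give $a\in D(t,\mathsf q,\rho,\lambda)$.

By (4.11), $a\in D(t,q(t),\rho,\lambda)$ for $\Pi_t$-almost every $v$. In finite dimensions, the mean of an integrable random vector lies in the convex hull of any set that contains it almost surely. Applied to $(a,\rho,\rho\rho^T)$, this proves (2.2).

We have also shown that $q(t)$ is a.e. a cluster point of $q_i(t,\omega)$. Passing to the limit in (d) gives (2.8).

The same distance argument shows that $\theta$ is almost surely a cluster point of $\theta_i(\omega)$. By (f), $\theta\in\partial(\nu\cdot\psi)(0,0)$ and $\hat E\theta^0=p_0$. Since $q(1)=-\theta^1$ and $\hat Ep(0)=p_0$, this is (2.5).

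Finally, apply the distance argument to the atoms of the measures $\Gamma_i$, $i\ge l$. It shows that $\Gamma$ is almost surely carried by limits of points $(t_{ij},\gamma_{ij})$ with $i\to\infty$ and $\mu_{ij}>0$. We have $\gamma_{ij}\in\bar\partial_xh(t_{ij},y_{ij})$ and $\max_j|y_{ij}|\to0$. Hence $\Gamma_t$ is carried by the compact convex set $\bar\partial_xh(t,0)$ for $\mu$-almost every $t$. Its mean belongs to that set, which proves (2.6).

If $d=0$, the $Z_i$ are deterministic. Then $\hat P$ is a point mass and all multipliers are deterministic. In this case (a) gives $h(t_{ij},y_{ij})>0$ whenever $\mu_{ij}>0$, so $\gamma_{ij}\in\partial_x^>h(t_{ij},y_{ij})$. The preceding paragraph then applies with $\partial_x^>h$ in place of $\bar\partial_xh$. This completes the proof of Theorem 2.1. $\square$
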